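# POINTWISE AND $L_p$ ERROR BOUNDS FOR MINIMUM $L_1$-PENALIZED DISTANCE ESTIMATORS OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $F_n$ be the empirical distribution function (df) of a sample from a df $F$ with density $f$. Let $\hat F_n$ minimize $\|F_n-G\|_1+\beta\|G^{(m+1)}\|_1$ up to a small tolerance, either over df's $G$ or without the monotonicity constraint. For every $m\ge1$ and every sample we bound the errors of $\hat F_n',\dots,\hat F_n^{(m)}$ pointwise, with weights that decay exponentially on the scale $h=\beta^{1/(m+1)}$. It follows that the $L_1$-bound of Gajek (1992) holds for genuine df's of every order, with $\int\sqrt f$ in place of his Lipschitz condition. If $f^{(m)}\in L_2$ and $h=n^{-1/(2m+1)}$, the mean integrated square error of $\hat F_n'$ has the optimal order $n^{-2m/(2m+1)}$, although it had been presumed suboptimal. For $p<\infty$ and $1/n\le h\le h_0$ we find the exact order of the maximal $L_p$-risk over sufficiently large Sobolev balls of densities on $[0,1]$. A data-driven choice of $\beta$ for the $L_1$-loss is also given.

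**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with df $F$ and empirical df $F_n$. For an integer $m\ge1$ and $\beta>0$ put

$$d_n(G)=\|F_n-G\|_1+\beta\|G^{(m+1)}\|_1,\qquad h=\beta^{1/(m+1)}.$$

Call a function $G$ *$k$-regular* if $G^{(k-1)}$ is locally absolutely continuous and $G^{(k)}$, taken right-continuous, has locally bounded variation. Then $G^{(k+1)}$ is a measure. We write $|G^{(k+1)}(y)|\,dy$ for its variation and $\|G^{(k+1)}\|_1$ for its total variation. For $p>1$, finiteness of $\|G^{(k+1)}\|_p$ means that this measure has a density in $L_p$.

Let $\mathscr F_\pm$ consist of all $m$-regular $G$ with $d_n(G)<\infty$, and let $\mathscr F_+$ consist of the df's in $\mathscr F_\pm$. With $\mathscr F$ denoting either class, a *minimum penalized distance* (MPD) *estimator with tolerance* $\varepsilon\ge0$ is a measurable choice of $\hat F_n\in\mathscr F$ satisfying

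$$d_n(\hat F_n)\le\inf_{\mathscr F}d_n+\varepsilon. \tag{1}$$

Mollification shows that the infimum is the same over smooth functions, so (1) covers minimization over $(m+1)$-times differentiable functions.

Estimators of this kind were studied for the supremum distance in [17] and [16], and for $L_p$-distances in [12]. The criterion $d_n$ was treated by Gajek [13]. He assumed that

$$\int|F(x+y)-F(x)|^{1/2}dx\le L|y|^{1/2}\quad\text{for all small }|y|, \tag{2}$$

and proved, with $H_1$ proportional to $L$ and $H_2$ depending on $\|F^{(m+1)}\|_1$, that

$$\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_1\le h^{-i}\{H_1(h/n)^{1/2}+H_2h^{m+1}\},\qquad i=1,\dots,m. \tag{3}$$

Three matters remained unsettled there. Condition (2) was shown to follow from the natural requirement $\int\sqrt f<\infty$ only under further assumptions. For $m>2$ the estimator was not required to be a df. Finally, the mean integrated square error (MISE) was bounded only by $O(n^{-(2m-1)/(2m+1)})$, and the estimator was presumed to be suboptimal in $L_2$.

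Our purpose is to replace (3) by a pointwise inequality, valid for every sample and in both classes $\mathscr F$, which settles all three matters. The main difficulty lies in the class $\mathscr F_+$, because patching two df's together destroys monotonicity.

The earlier result closest in spirit is that of Eggermont and LaRiccia [10], who compared Good's penalized likelihood estimator pointwise with an exponential kernel estimator. Pointwise bounds for regression with a first-order total variation penalty are given in [19], [5] and [14]. The higher-order estimators in [5] are not minimizers of a penalized criterion. Penalized Wasserstein fitting of densities is also the subject of [3]. We know of no earlier pointwise bound for minimizers of $d_n$. Our proof borrows slowly varying exponential weights from the theory of elliptic equations (see [1]) and uses Ekeland's variational principle [11].

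Section 2 contains the error bounds. Section 3 discusses the tail condition and the choice of $\beta$. The proofs are collected in the Appendix.

**2. The pointwise and $L_p$-rates of convergence of the MPD estimators.** Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m$ and may change between occurrences. Every result in this section holds for both classes $\mathscr F$. For a function $G$ put

$$Z_G(y)=\frac1h\int_0^h|(F_n-G)(y+t)-(F_n-G)(y)|\,dt.$$

THEOREM 2.1. *There are $c_0,C>0$, depending only on $m$, with the following property. Put $e_h(x)=h^{-1}\exp(-c_0|x|/h)$. For every sample, every $\beta>0$ and every $\hat F_n$ satisfying* (1), *there is a measure $\mu$ of mass at most $8\varepsilon$ such that*

$$h^i|\hat F_n^{(i)}(x)-G^{(i)}(x)|+\frac1h\int_{x-h}^{x+h}|\hat F_n-F_n|\le C\,\Big(e_h*\big[Z_G+h^{k+1}|G^{(k+1)}|+\mu\big]\Big)(x) \tag{4}$$

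*for all $x\in\mathbf R$, all $1\le i\le k\le m$ and all nondecreasing $k$-regular functions $G$.*

Nothing is assumed about $F$ here. From now on we suppose that $\varepsilon\le h/n$ and $1\le i\le k\le m$. Taking $G=F$ and integrating leads to a stronger form of (3).

THEOREM 2.2. *If $F$ is $k$-regular, then for all $n$ and $\beta$*

$$\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_1\le Ch^{1-i}\Lambda_k(n,h),\qquad \Lambda_k(n,h)=\int\min\Big\{f,\sqrt{\frac f{nh}}\Big\}+h^k\|f^{(k)}\|_1 .$$

Condition (2) implies $\int\sqrt f\le L$ ([13], Lemma 3.1). Hence the case $k=m$ contains (3), apart from the values of the constants, which we do not compute. The bound remains finite when $\int\sqrt f=\infty$, provided that $\|f^{(k)}\|_1<\infty$. Put

$$D_k(f)=\|f^{(k)}\|_1^{1/(2k+1)}\Big(\int\sqrt f\Big)^{2k/(2k+1)},$$

with $D_k(f)=\infty$ if $F$ is not $k$-regular.

COROLLARY 2.3. *If $D_k(f)<\infty$ and $h=\big(n^{-1/2}\int\sqrt f\,/\,\|f^{(k)}\|_1\big)^{2/(2k+1)}$, then for every $n$*

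$$\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_1\le Ch^{1-i}D_k(f)\,n^{-k/(2k+1)}.$$

Since (4) is pointwise, it can be integrated in other norms as well.

THEOREM 2.4. *Let $F$ be $k$-regular. For $2\le p<\infty$, with $C_p$ depending only on $m$ and $p$,*

$$\big(\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_p^p\big)^{1/p}\le C_p\,h^{1-i}\Big\{\Big(\frac{\|f\|_{p/2}}{nh}\Big)^{1/2}+(nh)^{1/p-1}+h^k\|f^{(k)}\|_p\Big\}.$$

*Moreover, for $n\ge2$,*

$$\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_\infty\le Ch^{1-i}\Big\{\Big(\frac{\|f\|_\infty\log n}{nh}\Big)^{1/2}+\frac{\log n}{nh}+h^k\|f^{(k)}\|_\infty\Big\}.$$

COROLLARY 2.5. *If $F$ is $k$-regular, $f^{(k)}\in L_2$ and $h=n^{-1/(2k+1)}$, then*

$$\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_2^2\le C\big(1+\|f^{(k)}\|_2^2\big)\,n^{-2(k+1-i)/(2k+1)}.$$

For $k=m$ this improves Corollary 2.4 of [13] by the factor $n^{-1/(2m+1)}$, and it needs neither compact support nor $f^{(m)}\in L_1$. For $i=1$ the order is the minimax one [2]. Likewise, if $f$ and $f^{(k)}$ are bounded, the choice $h=(n^{-1}\log n)^{1/(2k+1)}$ gives $\hat F_n'$ the minimax uniform rate $(n^{-1}\log n)^{k/(2k+1)}$ (see [15]).

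We next show that (4) determines the maximal risk exactly. Let $\mathscr W(k,r,A)$ be the class of $k$-regular df's whose densities vanish outside $[0,1]$ and satisfy $\|f^{(k)}\|_r\le A$.

THEOREM 2.6. *There is $A_0=A_0(m)$ with the following property. Let $A\ge A_0$, $1\le p<\infty$, $1\le r\le\infty$ and $s=k-(1/r-1/p)_+$. Then there is $h_0>0$ such that, for $1/n\le h\le h_0$, every MPD estimator with tolerance at most $h/n$ satisfies*

$$\sup_{F\in\mathscr W(k,r,A)}\big(\mathrm E\|\hat F_n^{(i)}-F^{(i)}\|_p^p\big)^{1/p}\asymp h^{1-i}\{(nh)^{-1/2}+h^s\}.$$

*The number $h_0$ and the constants in both directions depend only on $m,p,r,A$.*

Within this range of $h$, the best order is therefore $n^{-(s+1-i)/(2s+1)}$.

**3. Some comments.** Theorem 2.6 explains the exponent found in [13]. Take $k=m$, $i=1$, $p=2$ and $h=n^{-1/(2m+1)}$. The maximal MISE has order $n^{-2m/(2m+1)}$ when $r=2$, and order $n^{-(2m-1)/(2m+1)}$ when $r=1$. For $r=1$ the best $h$ in the stated range gives $n^{-(2m-1)/(2m)}$, which is the rate of linear estimators on the corresponding Besov classes [9]. So the loss in MISE comes from densities of inhomogeneous smoothness, and it is present even for compact supports. The estimator removes narrow features however high they are, as is known for first-order $L_1$-denoising [4].

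The estimator also responds only to local smoothness. Let $F$ be any df that is $k$-regular near $x$, with $f^{(k)}$ bounded there. Apply (4) with $G'=\chi f$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near $x$. For small $h$ we have $Z_G=Z_F$ and $\mathrm EZ_F^2=O(h/n)$ near $x$, while $Z_G\le2$ everywhere. For $h=n^{-1/(2k+1)}$ this gives

$$\mathrm E|\hat F_n^{(i)}(x)-F^{(i)}(x)|^2=O\big(n^{-2(k+1-i)/(2k+1)}\big),$$

whatever atoms or tails $F$ has elsewhere.

The functional $D_k(f)$ is the classical measure of difficulty in $L_1$ density estimation [7]. For related nonasymptotic bounds on kernel estimators see [6]. We can dispense with (2) because of the following fact.

LEMMA 3.1. *Let $F$ be $k$-regular, let $I$ be a closed interval of length $h$, and let $P=\int_If$. Then*

$$\min\{P,\sqrt{P/n}\}\le C\int_I\min\Big\{f,\sqrt{\frac f{nh}}\Big\}+Ch^k\int_I|f^{(k)}|.$$

Condition (2) does not follow from $D_m(f)<\infty$. Let $\kappa$ be a smooth density on $[-1,1]$, let $\tau_j=j^{-1/(2m)}$, and take $f(x)$ proportional to $\sum_{j\ge1}j^{-2}\tau_j^{-1}\kappa((x-4j)/\tau_j)$. Then $\|f^{(m)}\|_1$ and $\int\sqrt f$ are multiples of the convergent series $\sum j^{-3/2}$ and $\sum j^{-1-1/(4m)}$. For $0<|y|<1$, however, the $j$-th bump contributes at least a constant times $|y|/j$ to the integral in (2) once $j$ is large. That integral is therefore infinite.

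The value of $h$ in Corollary 2.3 is unknown in practice. It can be replaced by means of the minimum distance selection rule of Devroye and Lugosi ([8], Chapter 6), which goes back to Yatracos [18]. From fixed densities $g_1,\dots,g_K$ and $n'$ observations with density $f$, this rule selects $g_J$ such that

$$\mathrm E\|g_J-f\|_1\le3\min_j\|g_j-f\|_1+C\big(\log(2K)/n'\big)^{1/2}. \tag{5}$$

Let $n\ge4$, and let $S$ be the smallest distance between two of the first $n_1=\lceil n/2\rceil$ observations. For each integer power of two $h\in[S,n^4S]$, compute from these observations an MPD estimator in $\mathscr F_+$ with tolerance at most $h/n$. Let $\tilde f_n$ be the density which the rule selects among their derivatives, using the remaining observations.

THEOREM 3.2. *For every density $f$ and every $n\ge4$,*

$$\mathrm E\|\tilde f_n-f\|_1\le C\min_{1\le k\le m}D_k(f)\,n^{-k/(2k+1)}.$$

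## APPENDIX

**Preliminaries for Theorem 2.1.** Replacing every $G$ by $G(h\,\cdot)$ turns the criterion into $h^{-1}d_n$, now with $\beta=1$, and turns $\varepsilon$ into $\varepsilon/h$. It therefore suffices to prove (4) for $h=1$. Write $\Phi=F_n$ and

$$J_w(G)=\int w\,(|G-\Phi|+|G^{(m+1)}|),\qquad N_w(v)=\int w\,(|v|+|v^{(m+1)}|).$$

The subscript is omitted when $w\equiv1$.

Let $I$ be a closed interval of length $2$, and let $0\le j<l\le m+1$. On $I$, a function $v$ differs from its Taylor polynomial of degree $l-1$ by at most $C\int_I|v^{(l)}|$, and so do their derivatives of order below $l$. All norms on these polynomials are equivalent. Hence

$$\sup_I|v^{(j)}|\le C\int_I(|v|+|v^{(l)}|). \tag{6}$$

For $0<\delta\le1$, call a smooth $w>0$ *$\delta$-slow* if $|w^{(l)}|\le\delta w$ for $1\le l\le m+1$. Such a function satisfies $w(x)\le e^{\delta|x-y|}w(y)$, so (6) gives

$$\int w(x)\sup_{|y-x|\le1}|v^{(j)}(y)|\,dx\le C\int w\,(|v|+|v^{(l)}|). \tag{7}$$

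Fix a smooth density $\kappa$ supported in $[-1,1]$ whose integer translates $\kappa_j=\kappa(\cdot-j)$ sum to $1$. Let $\bar\kappa$ be its df. If $\rho\ge0$ is $1$-Lipschitz and $0<a\le1$, then $w=\kappa*e^{-a\rho}$ satisfies

$$w\le1,\qquad e^{-1}\le w/e^{-a\rho}\le e,\qquad |w^{(l)}|\le C_1aw\quad(1\le l\le m+1). \tag{8}$$

The last bound follows from $w^{(l)}=\kappa^{(l-1)}*(e^{-a\rho})'$.

The class $\mathscr F_\pm$ is a translate of the Banach space $\{v:N(v)<\infty\}$. Its nondecreasing members are df's, and by (6) they form a closed subset. So $\mathscr F$ is complete, and $J$ is continuous on it.

Ekeland's principle [11] says that an $\varepsilon$-minimizer of a continuous function on a complete metric space lies within distance $\lambda$ of a point $U$ which minimizes the function plus $\varepsilon/\lambda$ times the distance to $U$. Taking $\lambda=8\varepsilon$, or $U=\hat F_n$ if $\varepsilon=0$, we obtain $U\in\mathscr F$ with

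$$N(\hat F_n-U)\le8\varepsilon,\qquad J(H)\ge J(U)-\tfrac18N(H-U)\quad\text{for all }H\in\mathscr F. \tag{9}$$

For $N(v)<\infty$ define

$$Q(v)=\lim_{t\downarrow0}\frac{J(U+tv)-J(U)}t+\frac18N(v).$$

Since $J$ is convex, $Q$ is subadditive and

$$Q(v)\le J(U+v)-J(U)+\tfrac18N(v)\le2N(v).$$

Call $v$ *admissible* if $N(v)<\infty$ and, in the case $\mathscr F=\mathscr F_+$, also $v'\ge-KU'$ for some constant $K$. Then $U+tv\in\mathscr F$ for small $t>0$, so (9) gives $Q(v)\ge0$.

We first construct a df which is locally a good competitor.

LEMMA A.1. *For every nondecreasing $k$-regular $G$, $k\le m$, there is $H\in\mathscr F_+$ such that, for all $x$ and $1\le i\le k$,*

$$|H(x)-\Phi(x)|\le\Phi(x+2)-\Phi(x-2), \tag{10}$$

$$|H^{(i)}(x)-G^{(i)}(x)|+\int_{x-1}^{x+1}(|H-\Phi|+|H^{(m+1)}|)\le C\int_{x-8}^{x+8}(Z_G+|G^{(k+1)}|). \tag{11}$$

Proof. Put $b_t(x)=\int_{[x-t,x+t]}|G^{(k+1)}|$. Let $\zeta$ be a smooth kernel on $[-1,1]$ with integral $1$ and vanishing moments of orders $1,\dots,m$. Taylor's formula gives $|(\zeta*G'-G')^{(l)}|\le Cb_1$ for $l<k$. Also $|(\zeta*G')^{(m)}|=|\zeta^{(m-k)}*G^{(k+1)}|\le Cb_1$.

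Since $\kappa*b_2\ge b_1$, for a large enough constant $C'$ the smooth function $g=\zeta*G'+C'\kappa*b_2$ satisfies

$$g\ge G'\ge0,\qquad \sum_{l<k}|g^{(l)}-G^{(l+1)}|+|g^{(m)}|\le Cb_3. \tag{12}$$

For integer $j$ let $I_j=[j-1,j+1]$. Put $D(x)=\Phi(x)-\int_0^xg$ and

$$B_j=\int_{I_j}|g^{(m)}|,\qquad O_j=\inf_{a\in\mathbf R}\int_{I_j}|D-a|,\qquad T_j=\int_{j-6}^{j+6}(Z_G+|G^{(k+1)}|).$$

Average over the values $a=D(y')$, $y'\in I_j$, and split each increment of $D$ at its midpoint. This gives

$$O_j\le4\int_{I_j}\int_0^1|D(y+t)-D(y)|\,dt\,dy.$$

Hence $O_j+B_j\le CT_j$ by (12).

Let $\pi_j=\int\kappa_j\,d\Phi$ and $\sigma_j=\int\kappa_jg$. Integration by parts gives $|\pi_j-\sigma_j|\le CO_j$. Put $\theta_j=(1-\pi_j/\sigma_j)_+$, with $\theta_j=0$ if $\sigma_j=0$, and define

$$g_j=(1-\theta_j)\kappa_jg+(\pi_j-\sigma_j)_+\kappa_j,\qquad \eta_j=g_j-\kappa_jg.$$

Then $g_j\ge0$, $\int g_j=\pi_j$ and $\|\eta_j\|_1=|\pi_j-\sigma_j|$. Only finitely many $g_j$ are nonzero. The df $H$ with density $\sum g_j$ therefore belongs to $\mathscr F_+$, and $H'-g=\sum\eta_j$.

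On $I_j$ the function $g$ is within $CB_j$ of a polynomial $\Pi$ of degree less than $m$, and $\int_{I_j}|\Pi|\le C\int\kappa_j|\Pi|$. Thus $\int_{I_j}g\le C(\sigma_j+B_j)$. Leibniz' rule and (6) now give $\|(\kappa_jg)^{(m)}\|_1\le C(\sigma_j+B_j)$. Since $\theta_j\sigma_j\le|\pi_j-\sigma_j|$ and $\theta_j\le1$, we get $\|\eta_j^{(m)}\|_1\le CT_j$. Another use of (6) yields $\sup|\eta_j^{(l)}|\le CT_j$ for $l<m$.

Finally, $H-\Phi=\sum\Delta_j$, where

$$\Delta_j(x)=\int_{-\infty}^xg_j-\int_{(-\infty,x]}\kappa_j\,d\Phi.$$

We have $|\Delta_j|\le\pi_j$, and $\Delta_j(x)=0$ for $|x-j|\ge1$. This proves (10). For any constant $a$,

$$\Delta_j(x)=\int_{-\infty}^x\eta_j-\kappa_j(x)(D(x)-a)+\int_{-\infty}^x\kappa_j'\,(D-a),$$

so $\|\Delta_j\|_1\le CT_j$. Summing over $|j-x|\le2$ and using (12) gives (11). ∎

The next lemma shows that a monotone minimizer can be far from the data only where it has mass nearby.

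LEMMA A.2. *Let $\mathscr F=\mathscr F_+$. There is $\gamma=\gamma(m)>0$, with $\gamma\le1$ and $C_1\gamma\le1$, such that for all $x$*

$$|U(x)-\Phi(x)|\le CM(x),\qquad\text{where } M(x)=\int e^{-\gamma|x-y|}\,dU(y).$$

Proof. We may take $x=0$. Suppose that $d=U(0)-\Phi(0)>0$. The opposite case is its mirror image, with $[0,b]$ in place of $[-b,0]$. Choose $b>0$ with $U(-b)=U(0)-d/2$. Since both functions are monotone, $U>\Phi$ on $[-b,0]$.

For a small $a>0$ put

$$\omega=\kappa*\exp\{-a\operatorname{dist}(\cdot,[-b,0])\},\qquad \alpha=\int\omega\,dU,\qquad T=\int\omega\,|U^{(m+1)}|.$$

We move the mass $\omega\,dU$ to the origin, using the direction

$$v=\int(\bar\kappa-1_{[y,\infty)})\,\omega(y)\,dU(y),\qquad v'=\alpha\kappa-\omega U'.$$

Write $v^{(m+1)}=-\omega U^{(m+1)}+\xi$. Leibniz' rule, (8), and (7) applied to $U'$ with $l=m$ give

$$\|\xi\|_1\le C\alpha+Ca(T+\alpha).$$

In particular $v$ is admissible. The terms of $Q(v)$ which involve the $(m+1)$-th derivative contribute at most

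$$-T+\|\xi\|_1+\tfrac18(T+\|\xi\|_1).$$

Fix $a=a(m)\le\min(1,1/C_1)$ so small that this is at most $C\alpha$, and put $\gamma=a/10$.

The remaining part of $Q(v)$ is

$$Q_0(v)=\int_{U\ne\Phi}\operatorname{sgn}(U-\Phi)\,v+\int_{U=\Phi}|v|+\frac18\int|v|.$$

The functional $Q_0$ is sublinear and $2$-Lipschitz on $L_1$. Put $q(y)=Q_0(1_{[0,\infty)}-1_{[y,\infty)})$. Using Fubini's theorem and $\|\bar\kappa-1_{[0,\infty)}\|_1\le1$, we obtain

$$0\le Q(v)\le\int(C_2+q(y))\,\omega(y)\,dU(y), \tag{13}$$

with $C_2=C_2(m)$. Here $q(y)\le2|y|$ everywhere, and $q(y)=-7|y|/8$ on $[-b,0]$. Since $q$ is $2$-Lipschitz, also $q\le-3b/8$ on $[-5b/4,-b]$.

Let $b_0=8(C_2+1)/3$. If $b\le b_0$, then $d/2\le e^{\gamma b_0}M(0)$ and we are done. If $b>b_0$, the integrand in (13) is at most $-1/e$ on $[-b,-b_0]$ and is negative on $[-5b/4,-b]$. At every other point $\operatorname{dist}(y,[-b,0])\ge|y|/5-b_0$, so there the integrand is at most

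$$C(1+|y|)e^{-2\gamma|y|}\le Ce^{-\gamma|y|}.$$

Hence (13) gives $U(-b_0)-U(-b)\le CM(0)$. Adding $U(0)-U(-b_0)\le e^{\gamma b_0}M(0)$, we get $d/2\le CM(0)$. ∎

We can now pass from global to local optimality.

LEMMA A.3. *There is $\delta=\delta(m)>0$ such that, in either class $\mathscr F$,*

$$J_w(U)\le2J_w(H)$$

*for every $\delta$-slow $w\le1$ and every $H\in\mathscr F_+$ satisfying* (10).

Proof. Put $u=U-H$, $v_0=-wu$ and $\Sigma=J_w(U)+J_w(H)$, so that $N_w(u)\le\Sigma<\infty$. By Leibniz' rule and (7), $(wu)^{(m+1)}=wu^{(m+1)}+\xi$ with $\|\xi\|_1\le C\delta\Sigma$. Furthermore,

$$U+v_0-\Phi=(1-w)(U-\Phi)+w(H-\Phi),$$

$$(U+v_0)^{(m+1)}=(1-w)U^{(m+1)}+wH^{(m+1)}-\xi.$$

Since $N(v_0)\le\Sigma+\|\xi\|_1$, it follows that

$$Q(v_0)\le J_w(H)-J_w(U)+(\tfrac18+C\delta)\Sigma. \tag{14}$$

We claim that there is $v_1$ such that $v_0+v_1$ is admissible and $N(v_1)\le C\delta\Sigma$. Granting this, we have $0\le Q(v_0)+2N(v_1)$. For small $\delta$, (14) then gives $0\le J_w(H)-J_w(U)+\Sigma/4$, which proves the lemma.

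For $\mathscr F_\pm$ we take $v_1=0$. For $\mathscr F_+$ we know only that

$$v_0'=-wU'+wH'-w'u\ge-U'-\delta w|u|, \tag{15}$$

and we compensate the last term with mass borrowed from $U$.

Let $u^*(x)=\sup_{|y-x|\le1}|u(y)|$. Note that $M(y)\le e^{\gamma|x-y|}M(x)$. Lemma A.2 gives $\Phi(x+2)-\Phi(x-2)\le CM(x)$. Together with (10) and Lemma A.2 again, this yields

$$u^*\le CM. \tag{16}$$

Put $\omega_x(y)=(\kappa*e^{-\gamma|\cdot|})(y-x)$ and $\alpha_x=\int\omega_x\,dU$. By (8), $\omega_x$ is $1$-slow and $\alpha_x\asymp M(x)>0$. Define

$$V_x(z)=\bar\kappa(z-x)-\alpha_x^{-1}\int_{-\infty}^z\omega_x\,dU,\qquad W(x)=\int e^{-\gamma|x-y|/2}|U^{(m+1)}(y)|\,dy.$$

Leibniz' rule and (7) give $\|V_x^{(m+1)}\|_1\le C(1+W(x)/M(x))$. Moreover,

$$\|V_x\|_1\le\frac C{M(x)}\int(1+|y-x|)\,e^{-\gamma|y-x|}\,U'(y)\,dy. \tag{17}$$

Expand $U'$ about $x$ by Taylor's formula and bound the coefficients by (6). This gives

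$$U'(y)\le C(1+|y-x|)^{m-1}\Big\{M(x)+W(x)+\int_{|z-x|\le|y-x|}|U^{(m+1)}(z)|\,dz\Big\}.$$

Insert this in (17) and change the order of integration, using $\int_t^\infty(1+z)^me^{-\gamma z}dz\le Ce^{-\gamma t/2}$. The integral in (17) is then seen to be at most $C(M(x)+W(x))$. Therefore

$$N(V_x)\le C\big(1+W(x)/M(x)\big). \tag{18}$$

Now set $\lambda(x)=e\,\delta\,w(x)u^*(x)$ and $v_1=\int\lambda(x)V_x\,dx$. Suppose that $\delta\le\gamma/4$, so that $\int wW\le C\int w|U^{(m+1)}|$. By (18), (16) and (7),

$$N(v_1)\le\int\lambda(x)N(V_x)\,dx\le C\delta\int w\,(u^*+W)\le C\delta\Sigma.$$

By (16), $\lambda(x)/\alpha_x\le C$. Also $\lambda(x)\ge\delta w(y)|u(y)|$ whenever $|x-y|\le1$. Hence

$$v_1'(y)=(\lambda*\kappa)(y)-U'(y)\int\frac{\lambda(x)}{\alpha_x}\,\omega_x(y)\,dx\ge\delta w(y)|u(y)|-CU'(y).$$

In view of (15), $v_0+v_1$ is admissible. ∎

**Proof of Theorem 2.1.** Let $\mu$ be the measure $|\hat F_n-U|+|(\hat F_n-U)^{(m+1)}|$. By (9) its mass is at most $8\varepsilon$. Choose $c_0\le1$ with $C_1c_0\le\delta$. Given $G$ and $x$, take $H$ from Lemma A.1 and $w=\kappa*e^{-c_0|\cdot-x|}$. Integrating (11) against $w$ gives

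$$J_w(H)\le C\,\big(e_1*[Z_G+|G^{(k+1)}|]\big)(x).$$

By (8) and Lemma A.3,

$$\int_{x-1}^{x+1}\big(|\hat F_n-\Phi|+|\hat F_n-H|+|(\hat F_n-H)^{(m+1)}|\big)\le CJ_w(H)+C\mu([x-1,x+1]).$$

By (6), $|\hat F_n^{(i)}(x)-H^{(i)}(x)|$ has a bound of the same form. Adding the bound (11) for $|H^{(i)}(x)-G^{(i)}(x)|$ yields (4). ∎

**Proof of Lemma 3.1.** By scaling we may take $h=1$. Let $B=\int_I|f^{(k)}|$. If $P\le6B$, there is nothing to prove. Otherwise let $\Pi$ be the Taylor polynomial of $f$ of degree $k-1$, so that $|f-\Pi|\le B$ on $I$ and $\max_I|\Pi|\ge P-B$. By Markov's inequality for polynomials, $|\Pi|\ge\frac12\max_I|\Pi|$ on a subinterval of length $1/(4k^2)$. On this subinterval $f\ge(P-B)/2-B\ge P/4$, and the assertion follows. ∎

Summing the lemma over the intervals $[jh,(j+1)h]$, with probabilities $P_j$, gives

$$n^{-1/2}\le\sum_j\min\{P_j,\sqrt{P_j/n}\}\le C\Lambda_k(n,h). \tag{19}$$

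**Proof of Theorem 2.2.** Since $\|e_h\|_p\le Ch^{1/p-1}$ and $\varepsilon\le h/n$, inequality (4) with $G=F$ implies, for $1\le p\le\infty$,

$$h^i\|\hat F_n^{(i)}-F^{(i)}\|_p\le C\big\{\|Z_F\|_p+h^{k+1}\|e_h*|f^{(k)}|\,\|_p+h^{1/p}/n\big\}. \tag{20}$$

By Young's inequality, $\|e_h*|f^{(k)}|\,\|_p\le C\|f^{(k)}\|_p$.

Put $P(y)=F(y+h)-F(y)$. The increments in $Z_F(y)$ are centered binomial proportions with success probabilities at most $P(y)$. Therefore

$$\mathrm EZ_F(y)\le2\min\{P(y),\sqrt{P(y)/n}\}.$$

Apply Lemma 3.1 to $[y,y+h]$ and integrate over $y$ to get $\mathrm E\|Z_F\|_1\le Ch\Lambda_k(n,h)$. By (19), $h/n\le Ch\Lambda_k(n,h)$ as well. The theorem follows from (20) with $p=1$. ∎

**Proof of Theorem 2.4.** For $2\le p<\infty$, Jensen's and Rosenthal's inequalities give

$$\mathrm EZ_F(y)^p\le C_p\{(P(y)/n)^{p/2}+P(y)\,n^{1-p}\}.$$

Since $\|P\|_{p/2}\le h\|f\|_{p/2}$ and $\|P\|_1=h$,

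$$\big(\mathrm E\|Z_F\|_p^p\big)^{1/p}\le C_p\,h\,\big\{(\|f\|_{p/2}/(nh))^{1/2}+(nh)^{1/p-1}\big\}. \tag{21}$$

Together with (20), this proves the first assertion.

Next, $\|Z_F\|_\infty$ is at most the largest deviation of the empirical measure of the uniform variables $F(X_j)$ over intervals of length at most $h\|f\|_\infty$. Each such interval lies between two intervals with endpoints in $\{0,1/n,\dots,1\}$ whose lengths differ by at most $2/n$. Bernstein's inequality and a union bound over at most $(n+1)^2$ intervals give

$$\mathrm E\|Z_F\|_\infty\le C\{(h\|f\|_\infty\,n^{-1}\log n)^{1/2}+n^{-1}\log n\}.$$

It remains to apply (20). ∎

Corollaries 2.3 and 2.5 follow by substituting the stated values of $h$.

**Proof of Theorem 2.6.** In this proof constants may also depend on $p,r,A$. Denote the maximal risk by $\mathcal R$ and put $V=(h/n)^{1/2}$. We must show that $h^i\mathcal R\asymp V+h^{s+1}$.

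*Upper bound.* Every density in the class is bounded by $A$, and $Z_F$ vanishes outside $[-h,1]$. Since $nh\ge1$, (21) gives $(\mathrm E\|Z_F\|_p^p)^{1/p}\le CV$; for $p<2$ we use the case $p=2$ and Hölder's inequality. Also $h^{1/p}/n\le V$. Finally, $\|e_h*|f^{(k)}|\,\|_p\le Ch^{s-k}$ by Young's inequality, combined with $\|f^{(k)}\|_p\le\|f^{(k)}\|_r$ when $p\le r$. Now apply (20).

*Lower bound.* Fix a smooth density $f_0$ supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. Let $F_0$ be its df, and put $A_0=2\max_{k\le m}\|f_0^{(k)}\|_\infty$. Let $G_0$ be the affine function that agrees with $F_0$ on $[1/4,3/4]$. Put $I=[2/5,3/5]$ and $I'=[1/3,2/3]$.

Consider a df $F=F_0+\Psi$ in the class, with $\Psi$ supported in $I$. We apply (4) with $G=G_0$, splitting

$$F_n-G_0=(F_n-F)+\Psi+(F_0-G_0).$$

The increments of $F_0-G_0$ over $[y,y+t]$, $t\le h$, vanish for $y\in[1/4,3/4-h]$ and are bounded elsewhere. On $I'$ their contribution to (4) is therefore exponentially small. For small $h$ we obtain

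$$h^i\Big(\mathrm E\int_{I'}|\hat F_n^{(i)}-G_0^{(i)}|^p\Big)^{1/p}+\mathrm E\int_{I'}|\hat F_n-F_n|\le C\big(V+\|\Psi\|_p+e^{-c/h}\big). \tag{22}$$

First take $\Psi=0$. Let $t=Kh$, where $K\ge1$ and $mt\le1/15$, and let $\nabla$ denote the $i$-th forward difference with step $t$. For $x\in I$, the variable $\nabla(F_n-F)(x)$ is the centered mean of $n$ independent copies of $Y=\nabla1_{[X_1,\infty)}(x)$.

The variable $Y$ satisfies $1\le|Y|\le2^i$ on the event $\{x<X_1\le x+it\}$, which has probability $it$, and it vanishes otherwise. Also $|\mathrm EY|\le t$. As $nt\ge1$, the centered mean has second moment at least $t/(2n)$ and fourth moment at most $C(t/n)^2$. By Hölder's inequality,

$$\mathrm E|\nabla(F_n-F)(x)|\ge c\sqrt K\,V,$$

with $c$ independent of $K$. On the other hand,

$$\int_I|\nabla(F_n-F)|\le t^i\int_{I'}|\hat F_n^{(i)}-F^{(i)}|+2^i\int_{I'}|\hat F_n-F_n|.$$

By (22), $K^ih^i\mathcal R\ge c\sqrt K\,V-C(V+e^{-c/h})$. Fixing $K$ large enough, we get

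$$h^i\mathcal R\ge cV-Ce^{-c/h}. \tag{23}$$

Next fix a nonzero smooth function $\chi$ supported in $[0,1]$. For $0<\tau\le1$ put

$$\Psi(x)=c_1(\tau h)^{k+1}(\ell\tau h)^{-1/r}\sum_{j=0}^{\ell-1}\chi\Big(\frac{x-2/5}{\tau h}-j\Big),$$

where $\ell=1$ if $r<p$, and $\ell=\lfloor1/(5\tau h)\rfloor$ otherwise. For a small $c_1$, independent of $\tau$ and $h$, we have $\|\Psi'\|_\infty\le1$ and $\|\Psi^{(k+1)}\|_r\le A_0/2$. Thus $F=F_0+\Psi$ belongs to the class.

Moreover, $h^i\|\Psi^{(i)}\|_p=c_2\tau^{-i}\|\Psi\|_p$ with $c_2=\|\chi^{(i)}\|_p/\|\chi\|_p$. Since $F-G_0=\Psi$ on $I'$, the triangle inequality and (22) give

$$h^i\mathcal R\ge(c_2\tau^{-i}-C)\|\Psi\|_p-C(V+e^{-c/h}).$$

Fix $\tau$ so small that the first bracket is at least $1$. For this $\tau$ we have $\|\Psi\|_p\asymp h^{s+1}$, and so

$$h^i\mathcal R\ge ch^{s+1}-C(V+e^{-c/h}). \tag{24}$$

Adding a small multiple of (24) to (23) gives $h^i\mathcal R\ge c(V+h^{s+1})-Ce^{-c/h}$. The last term is negligible once $h_0$ is small. ∎

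**Proof of Theorem 3.2.** Fix $k$ and put $\Theta=D_k(f)n^{-k/(2k+1)}$. Two densities are at $L_1$-distance at most $2$, so we may assume that $\Theta\le1$. Applying (19) with $n=1$ and the corresponding $h$ of Corollary 2.3 shows that $D_k(f)\ge c$. Hence $(n^{-1}\log n)^{1/2}\le C\Theta$.

Let $h_*$ be an integer power of two within a factor $2$ of the value in Corollary 2.3. Then $\Lambda_k(n_1,h_*)\le C\Theta$. By Theorem 2.2, the MPD density computed from the first $n_1$ observations with $h=h_*$ has expected $L_1$-error at most $C\Theta$. We show that it is among the candidates with probability at least $1-C\Theta$.

The rescaled form of (6) gives

$$\|f\|_\infty\le C\big(h_*^{-1}+h_*^{k-1}\|f^{(k)}\|_1\big)\le C/h_*.$$

A union bound over pairs of observations therefore yields

$$\mathrm P(n^4S<h_*)\le2n^{-2}h_*\|f\|_\infty\le Cn^{-2}\le C\Theta.$$

If $S>h_*$, the first $n_1$ observations occupy $n_1$ different intervals $[jh_*,(j+1)h_*)$. The expected number of occupied intervals is at most $\sum_j\min\{1,n_1P_j\}$. By Markov's inequality and (19),

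$$\mathrm P(S>h_*)\le\sum_j\min\{P_j,1/n_1\}\le\sum_j\min\{P_j,\sqrt{P_j/n_1}\}\le C\Theta.$$

Thus the best candidate has expected $L_1$-error at most $C\Theta$. There are at most $1+4\log_2n$ candidates, so (5), applied conditionally on the first $n_1$ observations, completes the proof. ∎
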